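# The Moreau-Yosida Path near First Contact in Planar State Constrained Optimal Control: Short Slits and the Exponent 10/17

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the planar Poisson equation. An upper bound on the state is lowered by a small amount $t$ from a position where it touches the unconstrained optimal state at one nondegenerate interior point. The active set then has diameter $e^{-(\kappa+o(1))/t}$ with an explicit $\kappa>0$. The constraint violation of the Moreau-Yosida approximation follows an explicit law of order $\gamma^{-1/2}$ for $t^{-2}\le\gamma\le e^{(4\kappa-\varepsilon)/t}$. If the Hessian of the gap at the touch point has distinct eigenvalues, this law is only a transient. In that case the active set is an arc, and the multiplier is close to a multiple of the arcsine distribution. As $\gamma\to\infty$, the violation, the control error and the error in the optimal value have the exact orders $\gamma^{-10/17}$, $\gamma^{-6/17}$ and $\gamma^{-2/3}$.

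**Key words.** Moreau-Yosida regularization, path-following, pointwise state constraints, regularization error, biharmonic obstacle problem

**AMS subject classifications.** 49M30, 49J20, 35R35

## 1. Introduction

The speed of Moreau-Yosida path-following [8, 9] depends on the shape of the active set. In two dimensions, Hintermüller, Schiela and Wollner [10] bound the maximal constraint violation by $c\gamma^{-1/2+\varepsilon}$ and the control error by $c\gamma^{-1/4+\varepsilon}$. Under a growth condition modeled on bounded line measures, they improve the first exponent to $2/3$. They observe the exponent $1/2$ in an experiment whose active set appears to be a single point.

For smooth data, however, the multiplier belongs to $H^{-1}$, by results of Frehse [6] and of Casas, Mateos and Vexler [5]. In the plane it therefore cannot be concentrated at a point. This raises a question: *what is the active set that looks like a touch point, and at which rate does its path converge?*

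The answer has two parts. Just after a nondegenerate first contact, the active set is exponentially small, and the exponent $1/2$ persists over an exponentially long range of $\gamma$ (Proposition 2.2 and Theorem 2.3). If, as is generic, the Hessian of the gap has distinct eigenvalues, the active set is a slit whose end points produce the exponent $10/17$ (Theorem 2.5 and Corollary 2.10). The rates come with matching lower bounds. They hold for every slit that is regular in the sense of Definition 2.4, whatever its length (Theorem 2.9).

The closest geometric results concern plates. Indentation by a paraboloid goes back to Galin [7], and Argatov [2] describes small elliptic contact patches by matched asymptotic expansions. Caffarelli and Friedman [3] show that the planar free boundary lies on a $C^1$ curve near points where the Laplacian of the gap is positive. We use this idea, together with their use of the maximum principle for the potential of the multiplier. Aleksanyan [1] studies a solution that is exactly $C^{2,1/2}$, which corresponds to the growth at our end points. To our knowledge, neither the rigorous description of the slit at first contact nor the exponents $10/17$ and $6/17$ have appeared before.

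Let $\Omega\subset\mathbb R^2$ be a bounded domain that is smooth or convex, and let $y_d\in L^2(\Omega)$, $\alpha>0$ and $\psi\in C(\overline\Omega)$ with $\psi>0$ on $\partial\Omega$. The model problem of [10] is

$$
\min\ J(y,u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{subject to}\quad-\Delta y=u,\quad y|_{\partial\Omega}=0,\quad y\le\psi. \tag{1.1}
$$

We denote its solution by $(y_*,u_*)$ and its value by $J_*$. Replacing the constraint $y\le\psi$ by the penalty $\frac\gamma2\|\max(y-\psi,0)\|_{L^2}^2$ gives the solution $(y_\gamma,u_\gamma)$ and the value $V(\gamma)$. In particular, $y_0$ is the unconstrained optimal state. We write $y_\gamma^+=\max(y_\gamma-\psi,0)$. For other functions, $w^\pm=\max(\pm w,0)$.

Equip $X=H^2(\Omega)\cap H_0^1(\Omega)$ with the equivalent norm $\|v\|_X^2=\alpha\|\Delta v\|_{L^2}^2+\|v\|_{L^2}^2$. For a measure $m$, define $Gm\in X$ by $(Gm,v)_X=\int v\,dm$ for all $v\in X$. In terms of the gaps $w_*=\psi-y_*$ and $w_\gamma=\psi-y_\gamma$, the necessary and sufficient optimality conditions [4, 9] are

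$$
w_*=\psi-y_0+Gm_*,\qquad w_*\ge0,\quad m_*\ge0,\quad\int w_*\,dm_*=0, \tag{1.2}
$$

$$
w_\gamma=\psi-y_0+Gm_\gamma,\qquad m_\gamma=\gamma w_\gamma^-=\gamma y_\gamma^+. \tag{1.3}
$$

**Assumption 1.1 (first contact).** *We have $\psi=\psi_0-t$ with $t>0$. The function $\phi=\psi_0-y_0$ is nonnegative on $\overline\Omega$ and vanishes at exactly one point, which lies in $\Omega$ and is taken as the origin. Near this point $\phi$ is $C^4$, and $A:=D^2\phi(0)=\operatorname{diag}(a_1,a_2)$ with $0<a_1\le a_2$.*

With $G(x,z)$ denoting the kernel of $G$, we set

$$
k=\frac1{4\pi\alpha},\qquad g=G(0,0)>0,\qquad\kappa=\frac{a_1g}{k}.
$$

## 2. Analysis of the path near first contact

In Sections 2.1–2.3 we work under Assumption 1.1 with $t$ sufficiently small. There $c$ denotes positive constants independent of $t$ and $\gamma$. We then analyze the path for an arbitrary regular slit, and combine the results in Section 2.6.

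### 2.1. The size of the active set

The operator $\alpha\Delta^2+1$ has a radial fundamental solution $\frac k2r^2\log r+r^6P_1(r^2)\log r+P_2(r^2)$ with entire functions $P_1,P_2$. Its difference from $G$ solves the homogeneous equation in each variable and is therefore smooth. Hence

$$
G(x,z)=\tfrac k2|x-z|^2\log|x-z|+H(x,z),\qquad H\in C^4(\Omega\times\Omega).
$$

Let $m\ge0$ have mass $\mu$ and support near $0$, and put $w=\phi-t+Gm$. With $\Pi(\xi)=\xi\xi^T/|\xi|^2$, we have near $0$

$$
D^2w=S+kU I,\qquad U(x)=\int\log|x-z|\,dm(z),\qquad|S(x)-A|\le c(|x|+\mu), \tag{2.1}
$$

where

$$
S(x)=D^2\phi(x)+\int\Big(\tfrac k2I+k\Pi(x-z)+D_x^2H(x,z)\Big)dm(z).
$$

For a general $m$, Fubini's theorem shows that $\nabla w$ is absolutely continuous on every segment, with derivative given by (2.1).

**Lemma 2.1.** *Let $(w,m)$ be $(w_*,m_*)$ or $(w_\gamma,m_\gamma)$, and let $\mu$ be the mass of $m$. Then $\mu\le ct$, $\{w\le0\}\subset B_{c\sqrt t}(0)$, and*

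$$
g\mu=t-\|w^-\|_\infty+O(t^{3/2}).
$$

*Proof.* Since $w\le0$ on $\operatorname{supp}m$, we have $\|Gm\|_X^2+\int\phi\,dm\le t\mu$. Fix $v\in C_c^\infty(\Omega)$ and $c$ with $v+c\phi\ge1$. Integrating this inequality against $m$ gives $\mu\le c\sqrt{t\mu}+ct\mu$, so $\mu\le ct$. Thus $\|Gm\|_\infty\le ct$, and $w\le0$ implies $\phi\le ct$. This proves the inclusion.

On $B_{c\sqrt t}(0)$ we now have $w=\phi-t+g\mu+O(t^{3/2})$. Moreover $m\ne0$, since otherwise $w(0)=-t$ would contradict (1.2) or (1.3). Hence $\min w=-\|w^-\|_\infty$, and taking minima gives the last claim. ∎

**Proposition 2.2.** *The diameter $D$ of the active set is positive and satisfies $t\log(1/D)=\kappa+O(\sqrt t)$.*

*Proof.* At active points, $w_*$ and $\nabla w_*$ vanish. If $x$ is active and $D<D'\le c\sqrt t$, Taylor's formula and (2.1) give

$$
0\le w_*\big(x+(D',0)\big)\le\tfrac12D'^2\big(a_1+c\sqrt t+k\mu\log(2D')\big).
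$$

So $D>0$ and $k\mu\log(1/D)\le a_1+c\sqrt t$.

Next join two active points at distance $D$ by a segment. The second derivative of $w_*$ along it has mean zero. The mean of $\log|\cdot-z|$ over it is at least $\log D-c$ for every $z$. Hence $0\ge a_1-c\sqrt t+k\mu\log D$. It remains to insert $\mu=t/g+O(t^{3/2})$. ∎

### 2.2. The regime with exponent 1/2

For moderate $\gamma$, the comparison with a paraboloid in [10, Section 2.3] is asymptotically exact, provided its Hessian is corrected by a logarithmic term.

**Theorem 2.3.** *Fix $\tau_0<1$. Uniformly for all $\gamma\ge t^{-2}$ with $\tau:=t\log\gamma/(4\kappa)\le\tau_0$, we have as $t\to0$*

$$
\|y_\gamma^+\|_\infty=(1+o(1))\,\big[a_1(1-\tau)(a_2-\tau a_1)\big]^{1/4}\Big(\frac{t}{\pi g\gamma}\Big)^{1/2}.
$$

*Proof.* Constants may depend on $\tau_0$. Let $h_\gamma=\|w_\gamma^-\|_\infty$. On the ball of Lemma 2.1 we have $U\le0$, and so $D^2w_\gamma\le cI$. Expanding at a minimizer of $w_\gamma$ gives $\gamma h_\gamma^2\le c\mu$. Therefore

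$$
h_\gamma\le c\sqrt{t/\gamma}\le ct^{3/2},\qquad\mu=t/g+O(t^{3/2}).
$$

Since $0\le m_\gamma\le\gamma h_\gamma$, rearrangement gives $U\ge\mu(\log r-\frac12)$, where $\pi r^2\gamma h_\gamma=\mu$. As $r\ge c^{-1}(t/\gamma)^{1/4}$, we obtain $kU\ge-a_1\tau-o(1)$.

By (2.1), $w_\gamma$ is then uniformly convex on the ball. So $\{w_\gamma<0\}$ is convex, with diameter at most $c\sqrt{h_\gamma}\le c(t/\gamma)^{1/4}$. On this set it follows that $kU\le-a_1\tau+o(1)$, and thus $D^2w_\gamma=A-a_1\tau I+o(1)$. Comparison with paraboloids from both sides yields

$$
\mu=(1+o(1))\,\pi\gamma h_\gamma^2\det(A-a_1\tau I)^{-1/2}.
$$

Solving for $h_\gamma$ proves the claim. ∎

### 2.3. The shape of the active set

The following definition does not require Assumption 1.1.

**Definition 2.4.** Let $\rho>0$ and $N\ge2+|\log\rho|$. Choose Cartesian axes and a point $\bar x$. In the variable $\hat x=(x-\bar x)/\rho$, let $\hat\Omega$ be the image of $\Omega$, let $\hat w=\rho^{-2}w_*$, and let $\hat m$ be the image measure of $m_*$. For a function $f$ with $\|f\|_{C^2[-2,2]}\le N$, put

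$$
s=\hat x_1,\quad n=\hat x_2-f(\hat x_1),\quad\Gamma=\{|s|\le1,\ n=0\},\quad R=\{|s|\le1+\tfrac1N,\ |n|\le\tfrac1N\}.
$$

The active set is a *regular slit with parameters $(\rho,N)$* if these choices can be made so that $R\subset\hat\Omega$ and the following hold.

1. The measure $\hat m$ is carried by $\Gamma$ and equals $\varsigma(s)\,ds$. The function $\varsigma_0=\sqrt{1-s^2}\,\varsigma$ satisfies $\varsigma_0\ge1/N$ and $\|\varsigma_0\|_{C^{0,1/4}}\le N$.
2. We have $\hat w=0$ on $\Gamma$ and $\|\hat w\|_{C^{2,1/4}(R)}\le N$.
3. We have $N\hat w\ge n^2$ in $R$ and $N\hat w\ge\min(d^{5/2},d^2)$ in $\hat\Omega$, where $d=\operatorname{dist}(\cdot,\Gamma)$.

**Theorem 2.5.** *Let $a_1<a_2$. For small $t$, the active set is a $C^2$ arc $\{\bar x+\rho(s,f(s)):|s|\le1\}$, and*

$$
|\bar x|+\|f\|_{C^2}\le ct,\qquad\log\frac1\rho=\frac\kappa t+O(1),\qquad dm_*=(1+O(t))\,\frac tg\,\frac{ds}{\pi\sqrt{1-s^2}}.
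$$

*It is a regular slit with parameters $(\rho,c/t)$.*

*Proof.* We construct a solution of (1.2).

*Step 1: a fixed point.* Let $d\omega=ds/(\pi\sqrt{1-s^2})$ on $[-1,1]$. We use the classical identities [11] for the Chebyshev polynomials, valid for $|s|\le1$:

$$
\int\log|s-s'|\,d\omega(s')=-\log2,\qquad\int\log|s-s'|\,T_j(s')\,d\omega(s')=-\frac{T_j(s)}j\quad(j\ge1). \tag{2.2}
$$

For a symmetric matrix $M$ near $A$, let $\Lambda(M)$ be its smaller eigenvalue and $(1,\Theta(M))$ a corresponding eigenvector. Both are smooth in $M$ because $a_1<a_2$.

Write $[\theta]=\|\theta'\|_\infty+\|\theta''\|_\infty$. Let $\mathcal K$ consist of all $(\mu,\bar x,\rho,\theta,\sigma)$ with $\theta\in W^{2,\infty}(-1,1)$ and

$$
\tfrac12t\le g\mu\le2t,\qquad|\bar x|\le t^{2/3},\qquad0\le\rho\le t^4,
$$

$$
\|\theta\|_\infty\le1,\qquad[\theta]\le t^2,\qquad\|\sigma-1\|_{C^{0,1/4}}\le t,\qquad\int\sigma\,d\omega=1.
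$$

This set is convex and compact in $\mathbb R^4\times C[-1,1]^2$. For an element of $\mathcal K$, put

$$
f(s)=\int_0^s\theta,\qquad x(s)=\bar x+\rho(s,f(s)),\qquad Q(s,s')=\int_0^1\theta(s'+\xi(s-s'))\,d\xi,
$$

$$
M(s)=D^2\phi(x(s))+\mu\int\Big(\tfrac k2\big(1+\log(1+Q^2)\big)I+k\Pi(1,Q)+D_x^2H(x(s),x(s'))\Big)\sigma(s')\,d\omega(s').
$$

Since $[Q(\cdot,s')]\le[\theta]$, the chain rule gives

$$
|M-A|\le c(|\bar x|+t),\qquad[M]\le c(\rho+t[\theta])\le ct^3. \tag{2.3}
$$

Expand $\Lambda(M)/(k\mu)=\sum_{j\ge0}\beta_jT_j$. Using the local inverse of $\nabla\phi$, define

$$
\tilde\theta=\Theta(M),\qquad\tilde\rho=2e^{-\beta_0},\qquad\tilde\sigma=1+\sum_{j\ge1}j\beta_jT_j,
$$

$$
\tilde\mu=\frac{t-\phi(\bar x)}{\int G(\bar x,x(s))\sigma\,d\omega},\qquad\tilde x=(\nabla\phi)^{-1}\Big(-\mu\int\nabla_xG(\bar x,x(s))\sigma\,d\omega\Big).
$$

Then $g\tilde\mu=t(1+O(t^{1/3}))$, $|\tilde x|\le ct$, $\tilde\rho\le e^{-1/(ct)}$, $\|\tilde\theta\|_\infty\le ct^{2/3}$ and $[\tilde\theta]\le ct^3$.

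By (2.3) and Parseval's identity, $\sum_{j\ge1}j^4\beta_j^2\le ct^4$. So the periodic function $\tilde\sigma\circ\cos-1$ has norm $O(t^2)$ in $H^1\subset C^{0,1/2}$. Since $\arccos\in C^{0,1/2}$, we get $\|\tilde\sigma-1\|_{C^{0,1/4}}\le ct^2$.

We have thus defined a map from $\mathcal K$ to itself. It is continuous, because $M$ varies continuously in the supremum norm and the tails of $\sum j|\beta_j|$ are uniformly small. Schauder's theorem gives a fixed point. At this point $|\bar x|\le ct$, and consequently

$$
M=A+O(t),\qquad\theta=O(t),\qquad\mu=t/g+O(t^2),\qquad\log(1/\rho)=\kappa/t+O(1).
$$

*Step 2: contact along the arc.* Let $m$ be the image of $\mu\sigma\,d\omega$ under $s\mapsto x(s)$, and let $w=\phi-t+Gm$. Each of the kernels $K=\log|\cdot|$ and $K=\Pi$ satisfies

$$
|K(\xi)-K(\xi')|\le c|\xi-\xi'|^{1/4}\big(|\xi|^{-1/4}+|\xi'|^{-1/4}\big).
$$

After rescaling, $\hat m(B_r)\le cr^{1/2}$ for every ball of radius $r$. Hence $U$ is continuous, $w$ is $C^2$ near $0$, and the $C^{0,1/4}$ seminorm of $D^2\hat w$ on $B_3(0)$ is at most $c$.

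By (2.1), (2.2) and the fixed point equations,

$$
D^2w(x(s))=M(s)+k\mu\Big(\log\rho+\int\log|s-s'|\,\sigma(s')\,d\omega(s')\Big)I=M(s)-\Lambda(M(s))I.
$$

This matrix is positive semidefinite and annihilates $x'(s)=\rho(1,\theta(s))$. The equations for $\mu$ and $\bar x$ state that $w(\bar x)=0$ and $\nabla w(\bar x)=0$. Therefore $w$ and $\nabla w$ vanish on the whole arc.

*Step 3: positivity off the arc.* On the arc, $kU=-\Lambda(S)\ge-a_1-ct$. Off the arc, $U$ is harmonic and tends to $+\infty$ at infinity. The minimum principle extends the inequality to the plane.

Fix a small square $\Sigma=[-r_0,r_0]^2$, and then take $t$ small. On $\Sigma$ we have

$$
\partial_{22}w\ge\tfrac12(a_2-a_1),\qquad\partial_2w=a_2x_2+O(|x|^2+t),\qquad|\partial_{12}w|\le c(r_0+t).
$$

So $\{\partial_2w=0\}\cap\Sigma$ is the graph of a function $F\in C^1[-r_0,r_0]$ with $|F'|\le\varepsilon:=c(r_0+t)$. This graph contains the arc. With $W(x_1)=w(x_1,F(x_1))$, we have

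$$
w\ge W(x_1)+c^{-1}(x_2-F(x_1))^2,\qquad W''=\det D^2w/\partial_{22}w.
$$

Let $\lambda(x_1)=\Lambda(S)+kU$ be the smaller eigenvalue of $D^2w$ on the graph. It vanishes on the arc, and $W''\ge\lambda$ wherever $\lambda\ge0$.

Consider $x=(x_1,F(x_1))$ with $r:=x_1-\bar x_1-\rho>0$. The other end is treated in the same way. For $z$ on the arc, both $x-z$ and the tangent of the graph have slope at most $\varepsilon$ in modulus. Hence

$$
\frac d{dx_1}\log|x-z|\ge\frac1{2|x-z|},\qquad\Big|\frac d{dx_1}\Pi(x-z)\Big|\le\frac{c\varepsilon}{|x-z|}.
$$

For $r\le t^2$ we have $\int|x-z|^{-1}dm(z)\ge1/(ct)$, and therefore

$$
\lambda'\ge\Big(\frac k2-c\varepsilon\Big)\int\frac{dm(z)}{|x-z|}-c\ge\frac k4\int\frac{dm(z)}{|x-z|}.
$$

If $r\le\rho$, then $m(B_{3r}(x))\ge c^{-1}t(r/\rho)^{1/2}$, so that $\lambda'\ge c^{-1}t(r\rho)^{-1/2}$. If $r\ge t^2$, then $U\ge-ct|\log t|$, so that $\lambda\ge a_1/2$. In all cases we obtain $\lambda\ge c^{-1}t\min((r/\rho)^{1/2},1)$. Integrating twice and rescaling gives, on the image of $\Sigma$,

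$$
c\,\hat w\ge(\hat x_2-\hat F(s))^2+t\min(\hat r^{5/2},\hat r^2),\qquad\hat r=(|s|-1)^+, \tag{2.4}
$$

where $\hat F$ describes the rescaled graph. Outside $\Sigma$ we have $w\ge\phi-ct\ge1/c$. Thus $(w,m)$ solves (1.2), and by uniqueness it equals $(w_*,m_*)$.

*Step 4: regularity of the slit.* Extend $f$ to $[-2,2]$ with a comparable $C^2$ norm. Property 1 holds with $\varsigma_0=\mu\sigma/\pi$, and property 2 follows from Step 2. The function $\hat F$ is bounded in $C^{1,1/4}[-2,2]$ and equals $f$ on $[-1,1]$. So $|\hat F-f|\le c\hat r^{5/4}$. Property 3 now follows from (2.4) and the bound outside $\Sigma$. ∎

### 2.4. An energy estimate at a regular slit

A scaling argument, which serves only as motivation, predicts the exponent. At distance $\ell$ from an end point, the line density is of order $\ell^{-1/2}$, and the natural size of the gap is $\ell^{5/2}$. A violation of this depth has width $\ell^{5/4}$. Equating the line densities gives

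$$
\gamma\,\ell^{5/2}\,\ell^{5/4}=\ell^{-1/2},\qquad\text{that is,}\qquad\ell=\gamma^{-4/17},\quad\ell^{5/2}=\gamma^{-10/17}.
$$

Now let the active set be a regular slit with parameters $(\rho,N)$. The letter $C$ denotes constants of the form $cN^q$, where $q$ is absolute and $c$ depends only on $\Omega$ and $\alpha$.

We pass to the rescaled variables and omit the hats. Functions are divided by $\rho^2$, and so are the cost functionals. The penalty parameter becomes $\rho^4\gamma$, which we again call $\gamma$. The norm becomes $\|z\|^2=\alpha\|\Delta z\|_{L^2}^2+\rho^4\|z\|_{L^2}^2$, and $G$ is defined with respect to this norm. We put

$$
\ell=\gamma^{-4/17},\qquad e=w_\gamma-w_*=G(m_\gamma-m_*),
$$

and assume $\ell\le1/C$ for a sufficiently large $C$.

**Lemma 2.6.** *Every $z\in X$ satisfies $\|D^2_{(s,n)}z\|_{L^2(R)}\le C\|z\|$ and*

$$
|z(x)-z(x')|\le C\|z\|\big(|x-x'|^{4/5}+|x-x'|\big). \tag{2.5}
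$$

*On every $(s,n)$-square of side $L$ in $R$, there is an affine function $P(s,n)$ with*

$$
|z-P|\le CL\|z\|. \tag{2.6}
$$

*Proof.* The bound $\|D^2z\|_{L^2}\le c\|z\|$ is scale invariant. On the original domain, the embedding $H^1\subset L^p$ has norm at most $c\sqrt p$ for $p\ge2$ [13]. With $p=10+|\log\rho|$, rescaling gives

$$
\|\nabla z\|_{L^p}\le c\sqrt p\,\rho^{-2/p}\|z\|\le C\|z\|.
$$

The chain rule now gives the first claim. Morrey's inequality, applied to the extension of $z$ by zero, gives (2.5). The Bramble-Hilbert lemma gives (2.6). ∎

We use a duality gap identity of the kind familiar from a posteriori error estimation [12]. For $v\in X$ and $0\le\nu\in L^2$, set

$$
\begin{aligned}
\mathcal P(v)&=\tfrac12\|v\|^2+\int v\,dm_*+\tfrac\gamma2\|(w_*+v)^-\|_{L^2}^2,\\
\mathcal D(\nu)&=-\tfrac12\|G(\nu-m_*)\|^2-\int\nu w_*-\tfrac1{2\gamma}\|\nu\|_{L^2}^2,\\
\Phi(w,\nu)&=\tfrac\gamma2(w^--\nu/\gamma)^2+\nu w^+.
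\end{aligned}
$$

Here $\mathcal P(v)+J_*$ is the penalized cost of the state $y_*-v$. So $e$ minimizes $\mathcal P$, and $\mathcal P(e)=V(\gamma)-J_*$. Expanding the squares gives

$$
\mathcal P(v)-\mathcal D(\nu)=\tfrac12\|v-G(\nu-m_*)\|^2+\int\Phi(w_*+v,\nu). \tag{2.7}
$$

Also, $\Phi(w,\gamma\xi^-)$ is the first order Taylor remainder of $w\mapsto\frac\gamma2(w^-)^2$ at $\xi$. Hence

$$
\Phi(w,\gamma\xi^-)\le\tfrac\gamma2(w-\xi)^2. \tag{2.8}
$$

To choose $\nu$, let $a(s)=\partial_n^2w_*(s,0)\ge2/N$, so that $|w_*-\frac12an^2|\le C|n|^{9/4}$ in $R\cap\{|s|\le1\}$. Define

$$
r(s)=\frac{1-s^2}2,\qquad h(s)=\Big(\frac{9a\varsigma^2}{32\gamma^2}\Big)^{1/3},\qquad b(s)=\sqrt{2h/a}.
$$

Then $h=\ell^{17/6}h_0r^{-1/3}$ with $h_0\ge1/C$ and $\|h_0\|_{C^{0,1/4}}\le C$. For $|s|\le1-\ell$, put

$$
\nu=\gamma\big(h-\tfrac12an^2\big)^+,\qquad\text{so that}\qquad\int\nu\,dn=\tfrac43\gamma hb=\varsigma.
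$$

On the end piece $1-\ell<s\le1$, the measure $m_*$ has mass at most $C\ell^{1/2}$. Its barycenter $\bar s$ satisfies $0.3\,\ell\le1-\bar s\le0.4\,\ell$. There we let $\nu$ distribute this mass uniformly over $\{|s-\bar s|\le\ell/4,\ |n|\le\ell^{5/4}\}$. We do the same at the other end and set $\nu=0$ elsewhere. Then

$$
0\le\nu\le C\gamma\ell^{5/2},\qquad\operatorname{supp}\nu\subset\{|s|\le1,\ |n|\le C\ell^{5/4}\}. \tag{2.9}
$$

**Proposition 2.7.** *With this choice of $\nu$,*

$$
\|G(\nu-m_*)\|^2+\|e\|^2+\int\Phi(w_\gamma,\nu)+|\mathcal P(e)-\mathcal D(\nu)|\le C\ell^3. \tag{2.10}
$$

*Proof.* Let $z\in X$. On each end piece, $\nu-m_*$ annihilates affine functions, has total variation at most $C\ell^{1/2}$, and is supported in a square of side $\ell$. By (2.6), its pairing with $z$ is at most $C\ell^{3/2}\|z\|$.

For $|s|\le1-\ell$, the function $\nu(s,\cdot)$ is even and has mass $\varsigma(s)$. Taylor's formula in $n$ bounds the remaining pairing by

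$$
\int_{|s|\le1-\ell}\varsigma b^{3/2}\|\partial_n^2z(s,\cdot)\|_{L^2}\,ds\le C\Big(\gamma^{-1}\int_{|s|\le1-\ell}r^{-3/2}ds\Big)^{1/2}\|z\|\le C\ell^{15/8}\|z\|.
$$

Thus $\|G(\nu-m_*)\|\le C\ell^{3/2}$.

Next we construct a primal trial function. Extend $h_0$ by constants and mollify it at scale $\ell^{2/3}$. The result $h_1$ satisfies $|h_1-h_0|\le C\ell^{1/6}$ and $|h_1^{(j)}|\le C\ell^{-2j/3}$ for $j\le2$. Take smooth cutoffs $\zeta,\chi$ with values in $[0,1]$ such that

- $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$;
- $\chi=1$ on $[-\frac12,\frac12]$ and $\operatorname{supp}\chi\subset[-1,1]$.

Put

$$
v=-\ell^{17/6}h_1(s)Z,\qquad Z=r^{-1/3}\zeta(r/\ell)\chi(Nn/r),
$$

extended by zero. The function $Z$ is supported in $\{r\ge\ell,\ |n|\le r/N\}$, where $|D^jZ|\le Cr^{-1/3-j}$. So the $L^2$ norms of $Z$, $DZ$ and $D^2Z$ are at most $C$, $C\ell^{-1/3}$ and $C\ell^{-4/3}$. It follows that $\|v\|\le C\ell^{17/6-4/3}=C\ell^{3/2}$.

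By property 3 of Definition 2.4, $w_*+v<0$ is possible only where $|s|\le1-\ell$ and $|n|\le Cb(s)$. We estimate $\int\Phi(w_*+v,\nu)$ in two regions.

In $\{|s|\ge1-4\ell\}$, the integrand is at most $C\gamma\ell^5$ and vanishes outside a set of area $C\ell^{9/4}$. This region contributes at most $C\gamma\ell^{29/4}=C\ell^3$.

In $\{|s|\le1-4\ell\}$, the integrand vanishes unless $|n|\le Cb(s)\le C\ell^{5/4}$. There both cutoffs equal one, and

$$
\big|w_*+v-(\tfrac12an^2-h)\big|\le C|n|^{9/4}+C\ell^{1/6}h\le C\ell^{1/6}h.
$$

By (2.8), this region contributes at most

$$
C\ell^{1/3}\int\gamma h^2b\,ds\le C\ell^{1/3+17/6}\int r^{-5/6}ds\le C\ell^3.
$$

Now (2.7) gives $0\le\mathcal P(e)-\mathcal D(\nu)\le\mathcal P(v)-\mathcal D(\nu)\le C\ell^3$. Applying (2.7) to $e$ yields the remaining bounds. ∎

### 2.5. The constraint violation in $L^\infty$

The energy bound has the scaling of the end point region, so it can be converted into a pointwise bound without loss.

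**Proposition 2.8.** *We have $w_\gamma\ge n^2/C-C\ell^{5/2}$ in $R$, and $w_\gamma>0$ outside $R$.*

*Proof.* Let $E(s)=e(s,0)$. By (2.5) and (2.10),

$$
|e(s,n)-E(s)|\le C\ell^{3/2}|n|^{4/5}\qquad\text{in }R. \tag{2.11}
$$

In particular, $|w_\gamma(s,n)-E(s)|\le C\ell^{5/2}$ for $|s|\le1$ and $|n|\le C\ell^{5/4}$.

Let $|s_0|\le1-\ell$. By (2.10), the mean of $(w_\gamma^--\nu/\gamma)^2$ over $\{|s-s_0|\le\ell,\ |n|\le\ell^{5/4}\}$ is at most $C\ell^3/(\gamma\ell^{9/4})=C\ell^5$. In view of (2.9), the mean of $E$ over $[s_0-\ell,s_0+\ell]$ is at least $-C\ell^{5/2}$. By (2.6), this mean differs from $E(s_0)$ by at most $C\ell^{5/2}$. Hence

$$
E\ge-C\ell^{5/2}\qquad\text{on }[-1+\ell,1-\ell]. \tag{2.12}
$$

To pass the end point we need an upper bound at one point. The mass of $\nu$ in $\{1-3\ell\le s\le1-2\ell\}$ is at least $\ell^{1/2}/C$, while $\int\nu w_\gamma^+\le C\ell^3$. So $E(s_1)\le C\ell^{5/2}$ for some $s_1\in[1-3\ell,1-2\ell]$.

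Let $1-\ell\le s\le1+1/N$ and $L=s-1+3\ell$. By (2.6), $E$ lies within $C\ell^{3/2}L$ of an affine function on $[1-3\ell,s]$. Comparing its values at $s_1$ and $1-\ell$ shows that its slope is at least $-C\ell^{1/2}L$. Thus $E(s)\ge-C\ell^{1/2}L^2$. The same argument applies at the other end.

With $\delta=(|s|-1)^+$, property 3 and (2.11) now give, throughout $R$,

$$
w_\gamma\ge\frac{n^2+\delta^{5/2}}{2N}-C\ell^{3/2}|n|^{4/5}-C\ell^{1/2}(\delta+\ell)^2.
$$

Young's inequality yields the first claim.

Outside $R$ we have $d\ge1/C$, and so $w_*\ge d^2/C$. Since $e\ge-C\ell^{5/2}$ on $\Gamma$, (2.5) gives $e\ge-C\ell^{3/2}d$ outside $R$. Hence $w_\gamma>0$ there. ∎

### 2.6. The length of the primal-dual path

We state the results in the original variables. As in [10], the remaining length of the path is measured by $\|u_\gamma-u_*\|_{L^2}$.

**Theorem 2.9.** *Let the active set $\mathcal A$ of (1.1) be a regular slit with parameters $(\rho,N)$. There is a constant $C=c(\Omega,\alpha)N^q$, with $q$ absolute, such that for $\rho^4\gamma\ge C$*

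$$
\frac1C\le\frac{\|y_\gamma^+\|_\infty}{\rho^2(\rho^4\gamma)^{-10/17}}\le C,\qquad\frac1C\le\frac{\|u_\gamma-u_*\|_{L^2}}{\rho\,(\rho^4\gamma)^{-6/17}}\le C.
$$

*Moreover, with $|\varepsilon_\gamma|\le C(\rho^4\gamma)^{-2/51}$,*

$$
J_*-V(\gamma)=(1+\varepsilon_\gamma)\,\frac35\Big(\frac9{32}\Big)^{1/3}\gamma^{-2/3}\int_{\mathcal A}(\Delta w_*)^{1/3}\Big(\frac{dm_*}{d\mathcal H^1}\Big)^{5/3}d\mathcal H^1.
$$

*Proof.* We work in the rescaled variables. Propositions 2.7 and 2.8 give $\|e\|\le C\ell^{3/2}$ and $\|w_\gamma^-\|_\infty\le C\ell^{5/2}$. The original control error is comparable to $\rho\|e\|$, so both upper bounds follow.

Each upper bound implies the other lower bound. For $0<L\le1/N$, let $z=\chi((s-1)/L)\chi(n/L)$. Then $\|z\|\le C/L$ and $\int z\,dm_*\ge L^{1/2}/C$. By Proposition 2.8, $m_\gamma$ is supported in $\{|n|\le C\ell^{5/4}\}$. The identity $\int z\,dm_*=\int z\,dm_\gamma-(e,z)$ therefore gives

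$$
L^{1/2}\le C\gamma\ell^{5/4}L\,\|w_\gamma^-\|_\infty+C\|e\|/L.
$$

With $L=K\ell$ this reads

$$
1\le CK^{1/2}\,\frac{\|w_\gamma^-\|_\infty}{\ell^{5/2}}+CK^{-3/2}\,\frac{\|e\|}{\ell^{3/2}}.
$$

A large $K$ makes the second term at most $\frac12$, which gives $\|w_\gamma^-\|_\infty\ge\ell^{5/2}/C$. A small $K$ makes the first term at most $\frac12$, which gives $\|e\|\ge\ell^{3/2}/C$. In both cases $K$ and $1/K$ are polynomially bounded in $N$, so $L\le1/N$ holds for $\ell\le1/C$.

Finally, by (2.10), $-\mathcal P(e)$ differs from $\int(\nu w_*+\nu^2/(2\gamma))$ by at most $C\ell^3$. The end pieces contribute at most $C\ell^3$, both to this integral and to $\int\varsigma h\,ds$. On the remaining part, replacing $w_*$ by $\frac12an^2$ costs at most $C\ell^{17/6+5/16}\le C\ell^3$, and

$$
\int\Big(\tfrac12an^2\nu+\frac{\nu^2}{2\gamma}\Big)dn=\Big(\frac4{15}+\frac8{15}\Big)\gamma h^2b=\frac35\,\varsigma h.
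$$

On $\Gamma$, the Hessian of $w_*$ annihilates the tangent, so $a=\Delta w_*/(1+f'^2)$. Also $\varsigma=(1+f'^2)^{1/2}\,dm_*/d\mathcal H^1$. Inserting these relations into $\frac35\int\varsigma h\,ds$ and scaling back gives the formula. The relative error is at most $C\ell^{3-17/6}=C\ell^{1/6}$. ∎

Combining Theorems 2.5 and 2.9 answers the question of the introduction.

**Corollary 2.10.** *Let Assumption 1.1 hold with $a_1<a_2$. There are $t_0>0$ and $q>0$ such that, for $0<t<t_0$ and all $\gamma\ge t^{-q}e^{4\kappa/t}$,*

$$
t^q\le\frac{\|y_\gamma^+\|_\infty}{e^{6\kappa/(17t)}\,\gamma^{-10/17}}\le t^{-q},\qquad t^q\le\frac{\|u_\gamma-u_*\|_{L^2}}{e^{7\kappa/(17t)}\,\gamma^{-6/17}}\le t^{-q}.
$$

*For each such $t$, the quantity $\gamma^{2/3}(J_*-V(\gamma))$ has a finite positive limit as $\gamma\to\infty$.*

Together with Theorem 2.3, this places the change from $1/2$ to $10/17$ at $\log\gamma=(4\kappa+o(1))/t$.

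**Remark 2.11.** The condition $a_1<a_2$ is open and dense among positive definite Hessians, and it occurs with constant bounds. For example, take $\Omega=(-1,1)\times(-\frac12,\frac12)$, $y_d=\cos(\pi x_1/2)\cos(\pi x_2)$ and $\psi_0=\max y_0$. Then $y_0$ is a positive multiple of $y_d$, and $a_2=4a_1$.

## 3. Comparison with earlier estimates and experiments

### 3.1. Line measures

The exponent $2/3$ in [10, Corollary 2.15] rests on the bound $m_\gamma(B_r)\le cr^\delta$ with $\delta=1$, which passes to the limit $m_*$. At an end point of a regular slit, $m_*(B_r)$ is of order $r^{1/2}$. So the hypothesis fails for every $\delta>1/2$, and Theorem 2.9 shows that the exponent $2/3$ fails as well.

Even with $\delta=1/2$, the formula of [10, Theorem 2.13] gives only $4/7<10/17$. That formula is derived on a ball, whereas the relevant region here has length $\ell$ and width $\ell^{5/4}$.

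The control converges faster than the estimates in [10, Theorem 2.3] indicate. Its exponent $6/17$ exceeds both half the violation exponent, $5/17$, and half the value exponent, $1/3$.

### 3.2. The touch point experiment

The planar experiment in [10, Section 3.2] uses $y_d\equiv10$, $\alpha=1$ and $\psi\equiv0.04$. On the unit square, these data give approximately

$$
\max y_0=0.04052,\qquad a_1=a_2=0.367,\qquad g=0.0116.
$$

Thus $t\approx5.2\cdot10^{-4}$ and $\kappa/t\approx103$. The leading terms of Proposition 2.2 and Theorem 2.3 suggest an active set of diameter about $10^{-45}$, with the regime of exponent $1/2$ extending to about $\gamma=10^{180}$.

These figures evaluate asymptotic formulas and are not rigorous bounds. They indicate why a computation sees a single point and the exponent $1/2$. Since $a_1=a_2$ by symmetry, Corollary 2.10 does not apply to this particular example.

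## 4. Conclusion

Near a nondegenerate first contact in the plane, the exponent $1/2$ describes the stage in which the penalty has not yet resolved an exponentially small active set. If the Hessian of the gap has distinct eigenvalues, this set is a slit. Its end points then determine the orders $\gamma^{-10/17}$ and $\gamma^{-6/17}$ of the violation and the control error, while its interior determines the order $\gamma^{-2/3}$ of the value. An observed exponent can therefore be stable over many orders of magnitude in $\gamma$ and still differ from the limiting one. We have not determined the limiting exponent for equal eigenvalues or in three dimensions.
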